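# Interpolating halfway: the bias of maximum entropy nearest-neighbor weights in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear interpolation with maximum entropy (LIME) moves from the $k$-nearest neighbor (kNN) average to exact linear interpolation as its parameter $\lambda$ decreases. We determine its bias for every $\lambda$ when the sample size $n$ is exponential in the dimension $d$. We assume derivative bounds on the log density and on the regression function, and a neighborhood that is exponentially large but holds an exponentially small fraction of the sample. To first order, kNN and local linear regression then have equal and opposite biases, of order $n^{-2/d}$. LIME cancels this term at one explicit value of $\lambda$, which depends only on $d$ and the radius of the neighborhood. For a suitable $k$, its error is then $O(n^{-4/d}+n^{-2/d}d^{-1/2})$. This halves the exponent of the sample size needed for a given accuracy. We also analyze the Gaussian mixture on which LIME was first tested. With $n=e^{Rd}$, the error rate of LIME tends to zero for every $R\ge 1/6$. Weights on $o(n)$ neighbors that decrease with distance misclassify one entire class for every $R<0.382$.

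**Index Terms**

nonparametric regression, nearest neighbors, maximum entropy, curse of dimensionality, large deviations

## I. THE BIAS PROBLEM IN HIGH DIMENSION

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, where $X\in\mathbb R^d$ has density $p=e^{-U}$, and let $f(x)=E[Y|X=x]$. A neighborhood method estimates $f(X)$ by a weighted sum of the labels of the training vectors near $X$. When $d$ is large, these vectors lie mostly on the side of $X$ where the density is higher. Three questions arise:

- How much error does this asymmetry cause?
- How much of it should the weights undo?
- How many samples does the right choice save?

For fixed $d$ and $n\to\infty$ the answers are classical. On a ball of radius $r$, with $h=r^2/(d+2)$, the leading bias of the kNN average is
$$h\left(\tfrac12\Delta f-\nabla U\cdot\nabla f\right)\tag{1}$$
[2]. The first term comes from curvature and the second from the design. Local linear regression removes the second term, which is a standard reason to prefer it [3], [4]. Ridging gives intermediate estimates, in order to control variance [5]. Cancelling both terms ordinarily calls for negative weights [6].

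Gupta, Gray and Olshen [1] proposed the LIME weights. These are nonnegative, and a parameter $\lambda$ trades their entropy against the accuracy with which they interpolate $X$. In the simulations of [1], LIME kept improving as $d$ grew to twenty, while kNN, a tricube kernel and local linear regression all became worse. The best $\lambda$ was an intermediate one. The authors suggested that a linear term in the bias, produced by asymmetric weights, offsets the quadratic term. They left open the analysis of the bias and the theoretical choice of $\lambda$ and $k$.

We show that the suggestion is correct in high dimension, and that the cancellation requires no knowledge of $p$ or $f$. The reason is that the two terms of (1) cease to be unrelated: at a typical test point, $\nabla U\cdot\nabla f$ is nearly equal to $\Delta f$. Removing the design term therefore only reverses the sign of the bias. Removing *half* of it cancels the bias, and LIME does this at
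$$\lambda=\frac{2r^2}{d+2}.\tag{2}$$
The usual derivation of (1) does not cover this regime, because the radius is of order $\sqrt d$ and the density varies by exponential factors across the ball. The main technical step is an expansion whose remainder does not depend on $d$.

Several lines of earlier work are related. Hall, Marron and Neeman [7] showed that nearest neighbors favor the class of smaller variance when $d\to\infty$ with $n$ fixed, and hubness [8] is a related effect. Noh et al. [9] reduce the bias of kernel regression by learning a metric from a generative model. Biroli and Mézard [10] study kernel density estimates with $n$ exponential in $d$.

The factor one half is known for Gaussian kernels in other settings. It gives the Fokker–Planck normalization of diffusion maps [11], and the half-denoising step of Hyvärinen [12], whose higher-order accuracy was analyzed by Beyler and Bach [13]. We borrow from that work the idea that a half step nearly preserves the distribution of the data. We also use Bochner's identity [14], and counting arguments familiar from rate-distortion theory [15].

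Section II gives the bias of LIME and of local linear regression. Section III shows that other decreasing kernels and other exact interpolation rules do not close the gap. Section IV treats the simulation model of [1]. Proofs are in the Appendix.

## II. LIME AND HALF INTERPOLATION

### A. The Weights

Index the training vectors by increasing Euclidean distance from $X$, and fix $1\le k<n$. Put
$$Z_i=X_i-X,\qquad r=|Z_{k+1}|,\qquad h=\frac{r^2}{d+2}.$$
For $0<\lambda<\infty$, the LIME weights with squared error distortion minimize
$$\Big|\sum_{i=1}^k w_iZ_i\Big|^2-\lambda H(w)\tag{3}$$
over probability vectors $w$, where $H(w)=-\sum_i w_i\ln w_i$. The estimate is $\hat Y_\lambda=\sum_i w_iY_i$. For $\lambda=0$ we take the weights of largest entropy among those of least distortion. For $\lambda=\infty$ we take uniform weights, which gives kNN.

We use the exponential form found in [1]. For $\theta\in\mathbb R^d$, write $w_i(\theta)=e^{\theta\cdot Z_i}/\sum_{j\le k}e^{\theta\cdot Z_j}$.

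*Lemma 1 (Exponential form):* Let $0\le\lambda<\infty$. If
$$\frac\lambda2\theta+\sum_{i=1}^kw_i(\theta)Z_i=0,\tag{4}$$
then $w(\theta)$ is the LIME weight vector.

### B. Assumptions

Let $\|\cdot\|$ denote the operator norm, and fix $L\ge1$. We assume that $U\in C^3$, $f\in C^4$, $\operatorname{Var}(Y|X)\le L$, and
$$E|X|^2\le Ld,\qquad \|\nabla^2U\|\le L,\qquad|\nabla\Delta U|\le L\sqrt d,\tag{A}$$
$$|\nabla f(0)|\le \frac L{\sqrt d},\qquad\|\nabla^2f\|\le \frac Ld,\qquad|\nabla\Delta f|\le \frac L{\sqrt d},\qquad|\Delta^2f|\le L.\tag{B}$$
These are the orders of magnitude obtained when $U$ is a sum, and $f$ an average, of smooth functions of the $d$ features. The Laplacian $\Delta f$ is then typically of order one. The assumptions are invariant under rotations. They require neither independent features nor a log-concave density.

*Example (A scale mixture):* Let $X=\sqrt S\,G$, where $G\sim\mathcal N(0,I_d)$ and $1/S$ is independent of $G$ and uniform on $[1,2]$. Let $Y=f(X)=|X|^2/(2d)$. Then $\Delta f=1$, and $f(X)$ tends to the nonconstant variable $S/2$. The Appendix verifies (A) and (B) with an absolute constant $L$.

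### C. The Bias of LIME

Put $b=(k/n)^{2/d}$. Let $\alpha=\lambda/(\lambda+2h)$, with $\alpha=1$ when $\lambda=\infty$.

*Theorem 1 (LIME bias):* Assume the conditions of Section II-B, and let $0<\eta<1$. There are positive constants $b_0,c,C$, depending only on $L$ and $\eta$, with the following property. Suppose that
$$b\le b_0,\qquad k\ge b^{-4}\exp(Cd\sqrt b).\tag{5}$$
Then with probability at least $1-\eta$ we have $cb\le h\le Cb$ and, simultaneously for all $\lambda\in[0,\infty]$,
$$\left|\hat Y_\lambda-f(X)-\left(\tfrac12-\alpha\right)h\,\Delta f(X)\right|\le C\left(h^2+\frac h{\sqrt d}\right).\tag{6}$$

The probability is over the training set and the test point. Because (6) holds for all $\lambda$ at once, $\lambda$ may depend on the data. The factor $\frac12-\alpha$ equals $-\frac12$ for kNN and $+\frac12$ for exact interpolation, and it vanishes only at (2). At that value the weighted mean $\sum_i w_iX_i$ lies, to first order, halfway between $X$ and the centroid of its neighbors. We call this choice *half interpolation*.

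Let $\hat Y_{\rm LL}$ be the value at $X$ of the least squares affine fit to the same $k$ neighbors.

*Theorem 2 (Local linear bias):* The constants in Theorem 1 can be chosen so that, under the same conditions and with probability at least $1-\eta$,
$$\left|\hat Y_{\rm LL}-f(X)-\tfrac12h\,\Delta f(X)\right|\le Ch^{3/2}.$$

Condition (5) holds for $k=2^d$ whenever $C_1^d\le n\le 2^{d^2/16}$, where $C_1=C_1(L,\eta)$. In that range $b=4n^{-2/d}$, so half interpolation has error $O(n^{-4/d}+n^{-2/d}d^{-1/2})$.

*Corollary 1 (Half the exponent):* Assume the conditions of Section II-B. The following statements hold with constants depending only on $L$ and $\eta$.

(a) For sufficiently small $\epsilon$ and all $d\ge1/\epsilon$, half interpolation with $k=2^d$ and a sample of size at most $(C/\epsilon)^{d/4}$ has error at most $\epsilon$ with probability at least $1-\eta$.

(b) Suppose that $|\Delta f|\ge1/L$, that $d$ is sufficiently large, and that (5) holds with $b_0$ sufficiently small. If $n<(c/\epsilon)^{d/2}$, then $\hat Y_\infty$, $\hat Y_0$ and $\hat Y_{\rm LL}$ each have error greater than $\epsilon$ with probability at least $1-\eta$.

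### D. Why the Two Terms Cancel

Theorem 1 rests on two lemmas. The first shows that (1) remains accurate on a ball whose radius is a small multiple of $\sqrt d$.

*Lemma 2 (Expansion on a ball):* Let $B$ be the closed ball of radius $r$ about the origin, and let $h=r^2/(d+2)$. Suppose that $V\in C^3$ and $g\in C^4$ satisfy, on $B$,
$$|\nabla V|,\ |\nabla\Delta V|\le K\sqrt d,\qquad\|\nabla^2V\|\le K,$$
$$|\nabla g|,\ |\nabla\Delta g|\le K/\sqrt d,\qquad\|\nabla^2g\|\le K/d,\qquad|\Delta^2g|\le K.$$
Let $Z$ have density proportional to $e^{-V}$ on $B$. If $h\le h_0(K)$, then
$$\left|Eg(Z)-g(0)-h\left(\tfrac12\Delta g(0)-\nabla V(0)\cdot\nabla g(0)\right)\right|\le C(K)h^2.$$

The second ties the design term to the curvature term.

*Lemma 3 (The two terms nearly agree):* Under (A) and (B), $E|\nabla U(X)|^2\le Ld$ and
$$E\big(\Delta f(X)-\nabla U(X)\cdot\nabla f(X)\big)^2\le C(L)/d.$$

LIME multiplies the design term in (1) by $\alpha$, and Lemma 3 then gives (6). For fixed $d$ a term of order $h$ generally remains, in agreement with the classical theory of nonnegative weights.

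## III. SYMMETRIC WEIGHTS AND EXACT INTERPOLATION

Corollary 1(b) concerns three estimates and the neighborhood sizes in (5). For the Example we can exclude many more.

Call a probability vector *symmetric* if $w_1\ge w_2\ge\dots\ge w_k$ and $w_i=0$ for $i>k$. It may otherwise depend on the data in any way. This covers kNN, the tricube kernel, and every nonincreasing radial kernel supported on the neighborhood, with any adaptive bandwidth.

*Theorem 3 (Lower bound):* In the Example, let $n=\lceil e^{Rd}\rceil$ with $R>0$ fixed, and let $d\to\infty$. Consider all symmetric weights on $k=o(n)$ neighbors, and all probability weights on the whole sample with $\sum_iw_iX_i=X$. Uniformly over both families,
$$\Big|\sum_iw_iY_i-f(X)\Big|\ge\tfrac12\min\left\{Se^{-2R},\,S-\tfrac12\right\}-o_P(1),$$
where $S$ is the variance from which $X$ was drawn.

For large $R$ these rules therefore have error of order at least $e^{-2R}$. By Theorem 1, half interpolation has error $O(e^{-4R})$ on the same problem.

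## IV. THE SKIN OF THE ORANGE

In the simulations of [1], $X=\sqrt S\,G$, where $S$ equals $1,4,9$ with probabilities $\frac14,\frac12,\frac14$. One class is $\{S=4\}$ and the other is $\{S\ne4\}$. A test point is assigned to the class that receives more weight. The Bayes error tends to zero as $d\to\infty$.

The class probability changes too quickly for (B), so this model needs a separate analysis. For $s>0$, define a decreasing function $J_s$ on $(0,4+s]$ parametrically by
$$D=4y^2+sy,\qquad J_s(D)=\tfrac12\left(\frac{4(1-y)^2}s-(1-y)-\ln y\right),\qquad0<y\le1.\tag{7}$$
This is the exponent of the probability that a training vector of variance $s$ falls within squared distance $Dd$ of a test point of variance $4$. We show that $J_1$ and $J_4$ cross exactly once, and we write $R_0$ for their common value. Numerically, the crossing is at $D\approx2.02$ and $R_0=0.382\ldots$.

*Theorem 4 (The simulation model):* Let $n=\lceil e^{Rd}\rceil$ with $R>0$ fixed, and let $d\to\infty$.

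(a) If $R<R_0$, every symmetric rule on $k=o(n)$ neighbors misclassifies a test point of the class $\{S=4\}$ with probability tending to one. Its error rate is thus at least $\frac12-o(1)$. The threshold is exact: if $R>R_0$, the nearest neighbor classifies such a point correctly with probability tending to one.

(b) If $R\ge1/6$, the error rate of LIME with $k=\lfloor n/d\rfloor$ and $\lambda=55/3$ tends to zero.

Since $1/6<R_0/2$, LIME succeeds with less than the square root of the sample size that any such symmetric rule needs. For comparison, [1] reports error rates of about 54% for kNN and 17% for LIME at $d=20$, $n=2000$ and $k=127$. Theorem 4 is a limit statement and does not predict those figures.

## V. DISCUSSION

In low dimension, asymmetry of a neighborhood is treated as a defect to be removed. Under our assumptions in high dimension, half of it is needed to offset curvature. The entropy term in LIME thus controls bias as well as variance, and (2) sets it without cross-validation.

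The sample sizes here are still exponential in $d$, and we make no minimax claim. The lower bounds apply to the rules named in Corollary 1 and Theorems 3 and 4. They do not cover higher-order signed kernels, or rules such as histograms whose cells are not centered at the test point. Such rules may do better under (A) and (B). It remains open to find the best $\lambda$ for general densities when $(k/n)^{2/d}$ is not small, and to treat data near a manifold.

## APPENDIX

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $L$ and $\eta$, and may change from line to line.

*Proof:* [Lemma 1 (Exponential Form)] Let $\lambda>0$. The derivative of (3) with respect to $w_i$ is
$$2Z_i\cdot\sum_jw_jZ_j+\lambda(1+\ln w_i).$$
By (4), this does not depend on $i$ at $w=w(\theta)$. The objective is strictly convex, so $w(\theta)$ is its minimizer.

For $\lambda=0$, the vector $w(\theta)$ has zero distortion. Any $w$ with zero distortion satisfies
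$$H(w)\le-\sum_iw_i\ln w_i(\theta)=\ln\sum_je^{\theta\cdot Z_j}=H(w(\theta)).\qquad\blacksquare$$

*Proof:* [Lemma 2 (Expansion on a Ball)] Constants in this proof depend only on $K$. Put
$$\tau(z)=\frac{r^2-|z|^2}2,\qquad\mathcal A\varphi=\Delta\varphi-\nabla V\cdot\nabla\varphi.$$
The vector field $\tau^je^{-V}\nabla\varphi$ vanishes on the boundary of $B$. The divergence theorem gives
$$j\,E[\tau^{j-1}Z\cdot\nabla\varphi]=E[\tau^j\mathcal A\varphi],\qquad j=1,2.\tag{8}$$

We first find the moments of $\tau$. Taking $\varphi=|z|^2/2$ in (8) yields
$$(d+2j)E\tau^j=jr^2E\tau^{j-1}+E[\tau^jZ\cdot\nabla V].\tag{9}$$
For small $h$ we have $|Z\cdot\nabla V|\le K\sqrt h\,(d+2)\le(d+2)/2$. Hence $E\tau\le2h$ and $E\tau^2\le8h^2$. Taking $\varphi=V$ and $j=2$ in (8) gives
$$E[\tau Z\cdot\nabla V]=\tfrac12E\big[\tau^2(\Delta V-|\nabla V|^2)\big]=O(h^2d).$$
Substitution in (9) with $j=1$ shows that $E\tau=h+O(h^2)$.

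Now define
$$T\varphi(z)=\int_0^1\frac{\varphi(tz)-\varphi(0)}t\,dt.$$
Then $z\cdot\nabla T\varphi=\varphi-\varphi(0)$. A derivative of $T\varphi$ of order $j\ge1$ is the integral of $t^{j-1}$ times the same derivative of $\varphi$ at $tz$. Thus $T$ preserves every derivative bound in the statement.

Let $\varphi=Tg$ and $\psi=\mathcal A\varphi$. By (8),
$$Eg(Z)-g(0)=E[\tau\psi],\qquad\psi(0)=\tfrac12\Delta g(0)-\nabla V(0)\cdot\nabla g(0)=O(1).$$
Differentiation gives
$$\nabla\psi=\nabla\Delta\varphi-\nabla^2V\,\nabla\varphi-\nabla^2\varphi\,\nabla V,$$
$$\Delta\psi=\Delta^2\varphi-\nabla\Delta V\cdot\nabla\varphi-2\operatorname{tr}(\nabla^2V\,\nabla^2\varphi)-\nabla V\cdot\nabla\Delta\varphi.$$
Therefore $|\nabla\psi|\le C/\sqrt d$ and $|\Delta\psi|\le C$, so that $|\mathcal AT\psi|\le C$. A second use of (8) gives
$$E[\tau(\psi-\psi(0))]=\tfrac12E[\tau^2\mathcal AT\psi]=O(h^2).$$
Hence $Eg(Z)-g(0)=\psi(0)E\tau+O(h^2)=h\psi(0)+O(h^2)$. ■

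*Proof:* [Lemma 3 (The Two Terms Nearly Agree)] The gradient of $U$ grows at most linearly, so $p\nabla U$ and its divergence are integrable. Thus $E|\nabla U|^2=E\Delta U\le Ld$.

For a compactly supported $C^2$ vector field $\xi$, integration by parts gives Bochner's identity
$$E(\operatorname{div}\xi-\xi\cdot\nabla U)^2=E\operatorname{tr}\big((\nabla\xi)^2\big)+E[\xi\cdot\nabla^2U\,\xi].$$
Take $\xi(x)=\chi(x/M)\nabla f(x)$, where $\chi$ is a smooth cutoff equal to one near the origin, and let $M\to\infty$. Since $|\nabla f(x)|\le L/\sqrt d+L|x|/d$, the matrices $\nabla\xi$ stay bounded, and $E|\nabla f|^2\le C/d$. Fatou's lemma on the left and dominated convergence on the right give
$$E(\Delta f-\nabla U\cdot\nabla f)^2\le d(L/d)^2+L\,E|\nabla f|^2\le C/d.\qquad\blacksquare$$

Two more lemmas are needed for Theorem 1.

*Lemma 4 (The radius):* Under (A), if $b$ is sufficiently small, then $cb\le h\le Cb$ with probability at least $1-\eta$.

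*Proof:* Integrating the inequality
$$p(x+z)\ge p(x)\exp\big(-\nabla U(x)\cdot z-L|z|^2/2\big)$$
over $z$ shows that $p\le(L/2\pi)^{d/2}$. A ball of radius $t$ has volume at most $(2\pi et^2/d)^{d/2}$. Markov's inequality therefore gives
$$P(r\le t)\le\frac nk\left(\frac{eLt^2}d\right)^{d/2}.$$
At $t^2=cbd$ this equals $(eLc)^{d/2}$, which is at most $\eta/3$ for small $c$.

Next choose $K$ with $P(|X|>K\sqrt d)\le\eta/3$. For $t\le K\sqrt d$, partition the ball of radius $K\sqrt d$ into $N\le(5K\sqrt d/t)^d$ cells of diameter at most $t$. If $X$ lies in this ball and $r>t$, then its cell contains at most $k+1$ of the $n+1$ points. By exchangeability, this event has probability at most $N(k+1)/(n+1)\le2Nk/n$. At $t^2=Cbd$ the bound is $2(5K/\sqrt C)^d$, which is at most $\eta/3$ for large $C$. Finally, $d\le d+2\le3d$. ■

*Lemma 5 (Sampling error):* Let $(Z_i,F_i)$, $i\le k$, be iid, with $|Z_i|\le r$ and with $F_i$ a Euclidean vector satisfying $E|F_i|^2\le M^2$. Then
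$$E\sup_{|\theta|\le\Theta}\left|\sum_iw_i(\theta)F_i-\frac{E[Fe^{\theta\cdot Z}]}{Ee^{\theta\cdot Z}}\right|\le\frac{2Me^{4\Theta r}}{\sqrt k}.$$

*Proof:* Let $E_k$ denote the sample average. Expanding the exponential,
$$\sup_{|\theta|\le\Theta}\big|(E_k-E)[Fe^{\theta\cdot Z}]\big|\le\sum_{j\ge0}\frac{\Theta^j}{j!}\big|(E_k-E)[F\otimes Z^{\otimes j}]\big|.$$
The $j$th tensor on the right has expected Euclidean norm at most $Mr^j/\sqrt k$. The sum therefore has expectation at most $Me^{\Theta r}/\sqrt k$. The same bound applies with $F=M=1$.

Both the sample and the population denominators are at least $e^{-\Theta r}$, and the population ratio has norm at most $Me^{2\Theta r}$. Subtracting the two ratios gives the claim. ■

*Proof:* [Theorem 1 (LIME Bias)] We discard a fixed number of events, each of probability at most $\eta/10$. By Markov's inequality and Lemmas 3 and 4, we may assume that $cb\le h\le Cb$ and that, for some $K=K(L,\eta)\ge1$,
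$$|X|,\ |\nabla U(X)|\le K\sqrt d,\qquad|\Delta f(X)-\nabla U(X)\cdot\nabla f(X)|\le K/\sqrt d.\tag{10}$$

Condition on $X$ and $r$. Taken in random order, the $k$ neighbors and their labels are iid, and $Z_i$ has density proportional to $p(X+z)$ on $|z|\le r$.

Set $\Theta=2K\sqrt d$, so that $\Theta r\le Cd\sqrt b$. If the constant in (5) is large enough, then $e^{4\Theta r}/\sqrt k\le b^2$. Apply Lemma 5 and Markov's inequality with $F=Z/r$, and again with $F=Y-f(X)$. In both cases $M\le C$.

The population ratios in Lemma 5 are expectations under the density proportional to $e^{-V}$ on the ball, where $V(z)=U(X+z)-\theta\cdot z$. For $|\theta|\le\Theta$ and small $b_0$, conditions (A), (B) and (10) allow us to apply Lemma 2. We apply it to $g(z)=u\cdot z/\sqrt d$ for each unit vector $u$, and to $g(z)=f(X+z)$. Uniformly over $|\theta|\le\Theta$, with all derivatives evaluated at $X$, we obtain
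$$\sum_iw_i(\theta)Z_i=h(\theta-\nabla U)+O(h^2\sqrt d),\tag{11}$$
$$\sum_iw_i(\theta)Y_i=f+h\left(\tfrac12\Delta f+(\theta-\nabla U)\cdot\nabla f\right)+O(h^2).\tag{12}$$

None of the discarded events involves $\lambda$. Let $0\le\lambda<\infty$. The left side of (4) is the gradient of
$$\frac\lambda4|\theta|^2+\ln\sum_ie^{\theta\cdot Z_i}.$$
By (11), its inner product with $\theta$ on the sphere $|\theta|=\Theta$ is at least $h\Theta(\Theta/2-Ch\sqrt d)$. This is positive for small $b_0$. The minimum over $|\theta|\le\Theta$ is therefore attained at an interior point, which solves (4). By Lemma 1, this point gives the LIME weights.

Equations (4) and (11) give $(\lambda/2+h)\theta=h\nabla U+O(h^2\sqrt d)$. Hence
$$h(\theta-\nabla U)=-\alpha h\nabla U+O(h^2\sqrt d).$$
This also holds for $\lambda=\infty$, with $\theta=0$. Since $|\nabla f(X)|\le C/\sqrt d$, equation (12) becomes
$$\hat Y_\lambda=f+h\left(\tfrac12\Delta f-\alpha\nabla U\cdot\nabla f\right)+O(h^2).$$
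The last inequality in (10) now gives (6). ■

*Proof:* [Theorem 2 (Local Linear Bias)] Condition as above, and take $V(z)=U(X+z)$. We first bound the covariance matrix $\Sigma$ of $Z$.

The uniform measure on the sphere of radius $r$ in $\mathbb R^{d+2}$ projects to the uniform measure on the ball in $\mathbb R^d$. So $Z$ is the projection of a point with density proportional to $e^{-V}$ on that sphere. The Ricci curvature of the sphere is $d/r^2\in[1/(3h),1/h]$. The spherical Hessian of $V$ has norm at most $L+|\nabla V|/r\le C/\sqrt h$. For small $h$, therefore,
$$\frac1{4h}\le\operatorname{Ric}+\operatorname{Hess}V\le\frac2h.$$

Let $\mathcal L$ be the weighted Laplacian on the sphere. Bochner's identity and the Bakry–Émery criterion [14] state that, with spherical derivatives,
$$E(\mathcal L\varphi)^2=E\big[\|\operatorname{Hess}\varphi\|_{\rm HS}^2+(\operatorname{Ric}+\operatorname{Hess}V)(\nabla\varphi,\nabla\varphi)\big],\qquad\operatorname{Var}\varphi\le4h\,E|\nabla\varphi|^2.\tag{13}$$

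Let $\ell=u\cdot z$ with $|u|=1$. Then $|\nabla\ell|^2=1-\ell^2/r^2$ and $\|\operatorname{Hess}\ell\|_{\rm HS}^2=(d+1)\ell^2/r^4\le1/h$. Thus $E(\mathcal L\ell)^2\le3/h$, and
$$1-\frac{E\ell^2}{r^2}=-\operatorname{Cov}(\ell,\mathcal L\ell)\le\sqrt{3\operatorname{Var}(\ell)/h}.$$
If $E\ell^2\le r^2/2$, this gives $\operatorname{Var}\ell\ge h/12$. Otherwise, Lemma 2 gives $|E\ell|\le Ch\sqrt d$, and so $\operatorname{Var}\ell\ge r^2/2-Ch^2d\ge h$. All eigenvalues of $\Sigma$ therefore lie in $[h/12,4h]$.

For a neighbor $(Z,Y)$, put $F=Y-f(X)-\nabla f(X)\cdot Z$ and $g(z)=E[F|Z=z]$. Then $EF^2\le C$ and $|\nabla g|\le Lr/d$. Lemma 2 and (13) give
$$EF=\tfrac12h\Delta f(X)+O(h^2),\qquad|\operatorname{Cov}(Z,F)|\le\sqrt{4h\operatorname{Var}g(Z)}\le Ch^{3/2}/\sqrt d.$$
Least squares reproduces affine functions. Writing bars and hats for sample moments,
$$\hat Y_{\rm LL}-f(X)=\bar F-\bar Z\cdot\hat\Sigma^{-1}\widehat{\operatorname{Cov}}(Z,F).\tag{14}$$

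By Chebyshev's inequality, outside an event of small probability, the sampling errors of $\bar F$, $\hat\Sigma$ and $\widehat{\operatorname{Cov}}(Z,F)$ are at most $C/\sqrt k$, $Cr^2/\sqrt k$ and $Cr/\sqrt k$, respectively. Since $d^2b\le2e^{d\sqrt b}$, condition (5) implies $d/\sqrt k\le Cb^{3/2}$. Consequently,
$$\|\hat\Sigma^{-1}\|\le C/h,\qquad|\widehat{\operatorname{Cov}}(Z,F)|\le Ch^{3/2}/\sqrt d,\qquad\bar F=EF+O(h^2).$$
Also $|\bar Z|\le Ch\sqrt d$ by (11). The last term of (14) is thus $O(h^{3/2})$. ■

*Proof:* [Corollary 1 (Half the Exponent)] For (a), take $n=\lceil2^d(c\sqrt\epsilon)^{-d/2}\rceil$ with $c$ small. Then $n\le(C/\epsilon)^{d/4}$ and $c\sqrt\epsilon/2\le b\le c\sqrt\epsilon$. Condition (5) holds because $\epsilon$ is small and $d\ge1/\epsilon$. The right side of (6) is at most $C(c^2+c)\epsilon\le\epsilon$.

For (b), the leading term of each error has magnitude at least $h/(2L)$. For small $b_0$ and large $d$, each remainder is at most half of this. Each error is therefore at least $cb\ge cn^{-2/d}$. ■

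*Verification of the Example:* Condition (B) and the moment bound are immediate. Put $t=|x|^2/2$. Given $X=x$, the variable $1/S$ has density proportional to $a^{d/2}e^{-at}$ for $a\in[1,2]$. Let $\kappa_1,\kappa_2,\kappa_3$ be its first three cumulants. Then
$$\nabla^2U=\kappa_1I-\kappa_2xx^T,\qquad\nabla\Delta U=\big(2t\kappa_3-(d+2)\kappa_2\big)x.$$
The logarithm of that density has second derivative at most $-d/8$, so $\kappa_2\le8/d$. For $t\ge d$ its first derivative is at most $-t/2$, so $\kappa_2\le8/t^2$. Log-concavity also gives $|\kappa_3|\le C\kappa_2^{3/2}$. These bounds imply (A). ■

*Counting neighbors in a scale mixture:* Theorems 3 and 4 use a common notation. Condition on the test point, and suppose that $|X|^2/d\to v$, where $v$ is its variance. Give each training vector the mark $(S_i,m_i,u_i)$, where
$$m_i=\frac{X\cdot X_i}{|X|^2},\qquad u_i=\frac{|X_i-m_iX|^2}d.$$
Given $S_i=s$, the variables $m_i\sim\mathcal N(0,s/|X|^2)$ and $u_i\sim s\chi^2_{d-1}/d$ are independent. By Cramér's theorem [16], the marks satisfy a large deviation principle with speed $d$ and rate
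$$I_s(m,u)=\tfrac12\left(\frac{vm^2+u}s-1-\ln\frac us\right),$$
where $s$ ranges over the support of $S$.

The number of marks in a given set is binomial. By the Markov and Chebyshev inequalities, each of the following holds with probability tending to one, for every $\epsilon>0$:

- A closed set $\mathcal F$ contains at most $\exp\{d(R-\inf_{\mathcal F}I+\epsilon)\}$ marks. In particular, it contains none if $\inf_{\mathcal F}I>R$.
- An open set $\mathcal G$ with $\inf_{\mathcal G}I<R$ contains at least $\exp\{d(R-\inf_{\mathcal G}I-\epsilon)\}$ marks.

All marks thus lie in the compact set $\{I\le R+1\}$. On that set, uniformly,
$$\frac{|X_i-X|^2}d=v(1-m_i)^2+u_i+o(1),\qquad\frac{|X_i|^2}d=vm_i^2+u_i+o(1).$$

Let $\mathcal B(D)=\{v(1-m)^2+u\le D\}$, and let $s_0$ be the smallest value in the support of $S$. For every $\epsilon>0$, a positive fraction of the sample lies in $\mathcal B(v+s_0+\epsilon)$. The $k=o(n)$ nearest neighbors therefore lie in $\mathcal B(v+s_0+o(1))$.

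*Lemma 6 (Marks missed by symmetric weights):* Let $\mathcal F$ be closed. Let $J(D)$ and $J_{\mathcal F}(D)$ be the minima of $I$ on $\mathcal B(D)$ and on $\mathcal B(D)\cap\mathcal F$. Suppose that
$$J_{\mathcal F}(D)>\min\{J(D),R\}\qquad\text{for }0<D\le v+s_0.$$
Then the total weight on marks in $\mathcal F$ is $o_P(1)$, uniformly over symmetric weights on $k=o(n)$ neighbors.

*Proof:* Symmetric weights are mixtures of uniform weights on the $j$ nearest neighbors, $j\le k$. It suffices to treat these.

The function $J$ is continuous and $J_{\mathcal F}$ is lower semicontinuous. For each $D$ there is therefore a $\delta>0$ such that either
$$J_{\mathcal F}(D+2\delta)>R\qquad\text{or}\qquad J(D-2\delta)<\min\{J_{\mathcal F}(D+2\delta),R\}.$$
Consider the balls about $X$ whose squared radius, divided by $d$, is within $\delta$ of $D$. In the first case they contain no marks in $\mathcal F$. In the second case such marks form an exponentially small fraction of each ball.

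Since $J(D)\to\infty$ as $D\to0$, there is a $D'>0$ for which $\mathcal B(D')$ contains no marks. Finitely many of the intervals $(D-\delta,D+\delta)$ cover $[D',v+s_0]$. ■

*Proof:* [Theorem 3 (Lower Bound)] Here $s_0=\frac12$, and $v>\frac12$ almost surely. Put $q=vm^2+u$. Then
$$\min_sI_s(m,u)=\tfrac12\ln(q/u)+\gamma(q),$$
where $\gamma$ is nonnegative, and is nondecreasing for $q\ge\frac12$.

The distance from $X$ to the line spanned by $X_i$ is at most $|X-X_i|$. In terms of marks, this says that $vu/q\le D$ on $\mathcal B(D)$. Hence $J(D)\ge\frac12\ln(v/D)$, and
$$\min_i|X_i-X|^2/d\ge ve^{-2R}-o_P(1).$$
If $\sum_iw_iX_i=X$, the error is exactly $\sum_iw_i|X_i-X|^2/(2d)$. This proves the bound for interpolating weights.

For symmetric weights, let $D\le v+\frac12$ and $q_0=\max\{v-D,\frac12\}$, so that $q_0\ge|v-D|$. For fixed $q\ge q_0$, membership in $\mathcal B(D)$ means $2vm\ge v+q-D$, and the right side is nonnegative. The largest possible value of $u/q=1-vm^2/q$ is therefore
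$$1-\frac{(v+q-D)^2}{4vq}.$$
This is positive at $q_0$ and strictly decreasing for $q\ge q_0$. So no minimizer of $I$ on $\mathcal B(D)$ has $q>q_0$.

Since $J(D)>R$ for $D<ve^{-2R}$, Lemma 6 applies to
$$\mathcal F=\left\{q\ge\max\{v(1-e^{-2R}),\tfrac12\}+\epsilon\right\}$$
for every $\epsilon>0$. The labels $Y_i=q_i/2+o(1)$ are bounded, and so
$$\sum_iw_iY_i\le\tfrac12\max\left\{v(1-e^{-2R}),\tfrac12\right\}+o_P(1).$$
Since $f(X)\to v/2$, the bound follows. ■

*Proof:* [Theorem 4 (The Simulation Model)] Here $s_0=1$. For $a,\beta\ge0$, direct minimization gives
$$\min_{m,u}\left\{I_s(m,u)-avm+\frac\beta2\big(v(1-m)^2+u-D\big)\right\}=\tfrac12\big(\Gamma(s)+\beta(v-D)\big),\tag{15}$$
where
$$\Gamma(s)=\ln(1+\beta s)-\frac{v(a+\beta)^2s}{1+\beta s}.$$
The minimizer is $u=s/(1+\beta s)$, $m=(a+\beta)u$. The derivative $\Gamma'(s)$ has the sign of
$$\beta(1+\beta s)-v(a+\beta)^2.\tag{16}$$

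(a) Take $v=4$ and $a=0$, and put $y=1/(1+\beta s)$. Equation (15) shows that (7) is the minimum of $I_s$ on $\mathcal B(D)$. The corresponding multiplier is $\beta_s=(1-y)/(sy)$, and $J_s'(D)=-\beta_s/2$.

For $s=4$ we have $\beta_4D=1-y^2<1$. For $s=1$ we have $\beta_1D=(1-y)(1+4y)$, which exceeds one when $D<3$. Thus $J_4-J_1$ is strictly increasing on $(0,3)$. Its limit at zero is $\frac12(\ln4-3)<0$.

For $3\le D<5$ we have $0<\beta_1\le\frac13$. With this multiplier, (16) is positive for $s>1$, so (15) gives $J_4(D)>J_1(D)$. At $D=5$ we have $J_1=0<J_4$. There is therefore exactly one crossing $D_0$, and $J_4>J_1$ on $(D_0,5]$.

Suppose that $R<R_0$. For $D\le D_0$ we have $J_4(D)>R$, and for $D_0<D\le5$ we have $J_4(D)>J_1(D)$. Lemma 6 shows that the class $\{s=4\}$ receives vanishing weight.

Suppose that $R>R_0$, and let $J_4(D)=R$. Then $D<D_0$, so $J_1(D)>R$. Also $J_9(D)>R$, because (16) is positive for $s\ge4$ when $\beta=\beta_4$. A slightly larger ball therefore contains training vectors, all with $s=4$.

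(b) Let $D=v+1$. For each $\epsilon>0$, the set $\mathcal B(D-\epsilon)$ holds an exponentially small fraction of the sample. Since $k/n\sim1/d$, it follows that $r^2/d\to D$.

For each $v\in\{1,4,9\}$ we find a point $(m_*,u_*)\in\mathcal B(D)$ with the following two properties, where $a=2(1-m_*)/\lambda$:

1. $I_*=I_v(m_*,u_*)<1/6$.
2. The function $I_s(m,u)-avm$ attains its minimum over $\mathcal B(D)$ at $(v,m_*,u_*)$, and at no point with $s\ne v$.

We first show that these properties suffice. Put uniform weights on the training vectors with $s=v$ whose marks lie in a small open set near $(m_*,u_*)$, strictly inside $\mathcal B(D)$. There are exponentially many of them, because $I_*<R$. Given the marks, their components orthogonal to $X$ are independent and centered. The squared norm of the average of those components is therefore $o_P(d)$. Shrinking the open set shows that the minimum of (3), divided by $d$, is at most
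$$v(1-m_*)^2-\lambda(R-I_*)+o_P(1).\tag{17}$$

Next partition $\{I\le R+1\}$ into finitely many small cells. Let $w$ be any probability vector on the neighbors. Its entropy is at most a constant plus the $w$-average of the logarithms of the cell counts. Refining the partition gives
$$H(w)/d\le R-\sum_iw_iI_i+o_P(1),$$
where $I_i=I_{S_i}(m_i,u_i)$. With $\bar m=\sum_iw_im_i$, the distortion divided by $d$ is at least $v(1-\bar m)^2-o(1)$. Convexity gives
$$v(1-\bar m)^2\ge v(1-m_*)^2-\lambda av(\bar m-m_*).$$
Comparing these bounds with (17), the LIME weights must satisfy
$$\sum_iw_i\big[(I_i-avm_i)-(I_*-avm_*)\big]\le o_P(1).$$
By property 2 and compactness, the weight on $\{s\ne v\}$ tends to zero. The test point is then classified correctly.

It remains to find the points. For $v\in\{4,9\}$, put $m_*=1-y$ and $u_*=v+1-vy^2$, where $y$ solves
$$y\left(\frac1{v+1-vy^2}+\frac6{55}\right)=\frac1v.\tag{18}$$
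Put $\beta=1/u_*-1/v$, which is positive in both cases below. The point lies on the boundary of $\mathcal B(D)$, and (18) says that $m_*=(a+\beta)u_*$. It is thus the minimizer in (15) for $s=v$. Property 2 follows if $\Gamma(s)>\Gamma(v)$ for the other two values of $s$. The expression (16) is increasing in $s$, and at $s=v$ it equals
$$\frac{v-1-2vm_*}{u_*^2}.\tag{19}$$

For $v=4$, equation (18) is solved by $y=5/8$, so $m_*=3/8$ and $u_*=55/16$. Then (19) is zero, and $\Gamma$ has its unique minimum at $s=4$. Also $I_*=\frac12\ln(64/55)<0.08$.

For $v=9$, the left side of (18) is less than $0.110$ at $y=0.47$ and greater than $0.119$ at $y=0.5$. There is therefore a solution with $0.5<m_*<0.53$ and $7.75<u_*<8.02$. Then (19) is negative, so $\Gamma$ is strictly decreasing on $(0,9]$. Also
$$I_*=m_*-\tfrac49+\tfrac12\ln(9/u_*)<0.161<\tfrac16.$$

For $v=1$, take $m_*=a=6/61$ and $u_*=1$. This point lies in $\mathcal B(2)$ and has $I_*<0.005$. It minimizes $I_1-am$, with value $-a^2/2<0$. For the other two variances, apply (15) with $\beta=0.3$. Since $a+\beta<0.4$, we have $\Gamma(4)>0.49$ and $\Gamma(9)>0.91$, while $\beta(v-D)=-0.3$. Hence $I_s-am>0$ on $\mathcal B(2)$ for $s=4,9$, and property 2 holds. ■
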